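# Optimal Selection of Source Domains for Adaptation across Multiway Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Han and Du (2021) study zero-shot adaptation over $d^M$ domains whose $p$-dimensional linear heads form rank-$K$ tensors. Their guarantee calls for about $p^2KdM^2/\epsilon^2$ random source domains to reach excess risk $\epsilon$, and they ask how the sources should best be selected. We show that every design fixed in advance needs $\Omega(pKdM/\epsilon)$ domains. With unlimited data per domain, random sampling matches this up to logarithms, while the optimal number for sequential designs is $\Theta(pK/\epsilon)$ up to an additive $\tilde O(\mathrm{poly}(pK)\,dM)$. The price of accuracy therefore depends on neither the number of factors nor the number of levels. With finitely many samples per domain we lose only logarithmic factors. The main tool is a rigidity theorem: an error that survives a few local tests must raise the rank of a constant fraction of all unfoldings of the tensor.

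## 1 Introduction

When domains are indexed by combinations of experimental conditions, the expensive step is often to set up a new combination. Once a sensor has been installed at a site, further measurements there are comparatively cheap. The resource to economize is then the number $T$ of source domains.

Feng, Han and Du (2021) gave a model in which $T$ can be far smaller than the total number of domains. There are $M$ factors with $d$ levels each. All domains share a $p$-dimensional representation, and each coordinate of the domain-specific head is a tensor of rank $K$. For uniformly random sources, the part of their risk bound that persists with unlimited data per domain is $\tilde O(p\sqrt{KdM^2/T})$.

Their appendix leaves open how to choose the sources, and points to factorial designs, Latin hypercubes and error-correcting codes. Each of these fixes the sources before any data arrive. An experimenter can also let earlier measurements decide where to go next. This leads to the question:

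> **How many source domains does the best possible design need?**

### 1.1 Our Contributions

Write $R=pK$. Theorem 4.6 gives the precise statements.

- **Designs fixed in advance do not beat random sampling.** Each of them needs $\Omega(RdM/\epsilon)$ domains, even with a known representation and unlimited noiseless data per domain. Random sampling attains this up to logarithms.

- **Sequential designs separate the dimensions from the accuracy.** They need $\Omega(R/\epsilon+RdM)$ domains. We construct one that uses
$$O\big(R/\epsilon+(R^7+R^3d)M\log(RM)\big).$$
The coefficient of $1/\epsilon$ is optimal up to an absolute constant. For fixed $R$, the answers are $\tilde\Theta(dM/\epsilon)$ for designs fixed in advance and $\tilde\Theta(dM+1/\epsilon)$ for sequential ones. We assume no incoherence, conditioning or task diversity, and the representation may be unknown.

- **A rank-$K$ tensor can be learned from $O(K)$ counterexamples.** Our design gives a polynomial-time exact learner that makes $O(K)$ equivalence queries in expectation and $\tilde O(\mathrm{poly}(K)dM)$ entry queries. Automata learning gives $O(KM)$ equivalence queries. We show that the factor $M$ is unavoidable, up to a logarithm, if one uses only the tensor-train ranks on which that method relies.

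## 2 Related Work

Li and Zhang (2023) prove minimax rates for multiway linear regression with low Tucker rank. They fix the number of factors and assume that the observed sub-arrays already carry the full ranks. Much of our work goes into finding such sub-arrays. Dwork, Hu and Shao (2025) characterize the number of random domains needed in a general model of domain generalization. Khavari and Rabusseau (2021) bound the pseudo-dimension of tensor networks by their parameter count times a logarithm. Our upper bound for random designs is a routine variant of such counting, included for comparison.

Adaptive tensor completion has been studied under coherence assumptions (Krishnamurthy and Singh, 2013; Haselby et al., 2024). Cross interpolation reconstructs a tensor from selected rows and columns of its unfoldings (Oseledets and Tyrtyshnikov, 2010; Ballani et al., 2013). Savostyanov (2014) proves its quasi-optimality when maximum-volume crosses are given. We use the maximum-volume principle of Goreinov and Tyrtyshnikov (2001) and, like Savostyanov, propagate errors along a balanced tree.

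The closest results without such assumptions come from query learning of multiplicity automata (Beimel et al., 2000; for trees, Marušić and Worrell, 2015). A rank-$K$ tensor is an automaton with $O(KM)$ states, so these algorithms use $O(KM)$ counterexamples. This yields $O(RM/\epsilon)$ plus a polynomial number of domains, the best sequential bound we can extract from the literature. Bshouty et al. (1996) study how to minimize equivalence queries, and Bisht et al. (2006) give tight bounds for general multiplicity automata.

Our base learner (Lemma 4.4) adapts these automata and cross algorithms. The new parts of the upper bound are Theorems 4.3 and 4.5. They borrow two devices. One is to write a fixed group element as a sum of two uniformly random ones (Blum, Luby and Rubinfeld, 1993). The other is to reuse a holdout that has revealed little (Blum and Hardt, 2015).

## 3 Preliminary and Overview

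**Notation.** Let $d,M\ge2$, $D=d^M$, $R=pK$, $N=M+1$ and $L=\lceil\log_2N\rceil$. The letters $c,C$ denote positive absolute constants. A *cut* is a set $S\subseteq[N]$. Its complement is $\bar S$, and $\triangle$ is symmetric difference. Random cuts are uniform over all $2^N$ subsets.

### 3.1 Problem Setup

We use the model of Feng, Han and Du with squared loss. The domains $t\in[d]^M$ share an input law $P_x$ and a bounded representation $\phi^*$ with values in $\mathbb R^p$. In domain $t$, the label lies in $[-1,1]$ and has conditional mean
$$F_t(x)=\langle w_t^*,\phi^*(x)\rangle,\qquad w_t^*=\sum_{k=1}^K\bigodot_{m=1}^M\alpha^*_{k,m,t_m},\qquad \alpha^*_{k,m,i}\in\mathbb R^p,$$
where $\odot$ is the entrywise product. We take $P_x$ to be known. Norms of predictors are in $L_2(P_x)$, whose unit ball is $\mathbb B$. The *risk* of a learner is its expected average excess loss,
$$\mathbb E\,\frac1D\sum_t\|\hat F_t-F_t\|^2 .$$

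A *visit* to a domain returns $n$ samples. An *exact visit* returns $F_t$ itself, which corresponds to $n=\infty$. A *one-shot design* chooses its $T$ domains, possibly at random, before seeing data. A *sequential design* may use all earlier visits. Let $T_{\rm one}(\epsilon)$ and $T_{\rm seq}(\epsilon)$ be the least numbers of exact visits with which such designs attain risk at most $\epsilon$ on every instance.

**Tables.** A *table* is a map $H:[d]^M\to L_2(P_x)$. We regard it as an array with $N$ modes,
$$H(t,u)=\langle H_t,u\rangle,\qquad z=(t,u)\in\Omega:=[d]^M\times\mathbb B .$$
The *unfolding* $H^S$ is the matrix with rows indexed by $z_S$ and columns by $z_{\bar S}$. The true table is a sum of $pK$ products of functions of one mode. Hence
$$\operatorname{rank}F^S\le R\quad\text{for every cut }S.\tag{1}$$
This is the only structure our design uses. In particular, it never has to identify $\phi^*$ or the heads.

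**Definition 3.1 (Crosses and scores).** A *cross* $I$ of a matrix $X$ is a list of $r$ rows and $r$ columns, with $0\le r\le R+1$. Its *minor* is the $r\times r$ submatrix $X[I]$. For a threshold $\theta>0$, its *score* is
$$v(X,I)=\log_2\big(|\det X[I]|/\theta^r\big).$$
For $\theta=0$, the score is $r$ if $X[I]$ is nonsingular and $-\infty$ otherwise. The empty cross has score $0$. Put $v(X)=\max_Iv(X,I)$, and call a maximizer *optimal*. A *skeleton* is a cross with $r\le R$ and $v(X,I)>v(X)-1$.

For $\theta=0$ we have $v(X)=\min\{\operatorname{rank}X,R+1\}$. Positive thresholds give a version of rank that tolerates noise. The values of a table span a finite-dimensional space, so its unfoldings have optimal crosses. We fix a rule for choosing one.

## 4 Theoretical Results

We first give the lower bounds. We then show that a disagreement between two tables is visible either to a local test or at many cuts, and turn this into a design. All proofs are in Appendix A.

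### 4.1 Lower Bounds

**Theorem 4.1.** *Let $R\le\sqrt D/2$. The following hold for exact visits and for every $n$, even when $\phi^*$ is known.*

1. *If $T\le dM\sqrt D/36$, every one-shot design has worst-case risk at least $c\min\{1,RdM/T\}$.*
2. *If $T\le D/2$, every sequential design has worst-case risk at least $c\min\{1,R/T\}$.*
3. *If $T\le RdM/18$, every sequential design has worst-case risk at least $1/16$.*

The hard instances have $x$ uniform on $\{\pm1\}^p$, $\phi^*(x)=x$ and $\|w_t^*\|_2\le1$. The population loss is $2$-strongly convex in the head. The representation class is a singleton, so the diversity condition of Feng, Han and Du holds trivially. Note that $\|\phi^*(x)\|_2=\sqrt p$: the dependence on $p$ refers to our normalization, in which the labels are bounded by one.

The next example shows that part 2 cannot be matched using only the unfoldings along one ordering of the factors.

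**Proposition 4.2.** *Let $d=2$, $T\ge M$ and $\ell=\lceil\log_2 2T\rceil$. Consider the instances $F_t(x)=f(t)x$, with $x$ a uniform sign, where $f:[2]^M\to\{\pm1\}$ has rank at most $2$ at each cut $\{1,\dots,m\}$. Every sequential design has worst-case risk at least $\lfloor M/\ell\rfloor/(16T)$ on this class.*

### 4.2 Rigidity across Random Cuts

Fix a binary tree of height $L$ whose nodes are subsets of $[N]$. The root is $[N]$, the leaves are singletons, and each internal node $A$ is the disjoint union of its children $A_1,A_2$.

Suppose a cross $I_S$ is given for every cut $S$. An *$S$-substitution* is a map $\Omega\to\Omega$ that overwrites $z_S$ by a row of $I_S$, or overwrites $z_{\bar S}$ by a column of $I_S$.

For a non-root node $A$, follow an $S$-substitution by an $(S\triangle A)$-substitution. The composite keeps the coordinates in one of the four sets
$$A\cap S,\qquad A\cap\bar S,\qquad \bar A\cap S,\qquad\bar A\cap\bar S,$$
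and replaces all others by constants. Let $\mathrm{In}(A,S)$ consist of the composites of the first two kinds, and $\mathrm{Out}(A,S)$ of the last two. Each family has at most $2(R+1)^2$ members. For the root, let $\mathrm{In}([N],S)=\{\mathrm{id}\}$.

The *test set* of an internal node is
$$Z_A(S,S_1,S_2)=\{\pi_2\pi_1\pi z:\ z\in\Omega,\ \pi\in\mathrm{In}(A,S),\ \pi_i\in\mathrm{Out}(A_i,S_i)\}.$$
Each map $\pi_2\pi_1\pi$ is constant, because it keeps only coordinates in $A\setminus(A_1\cup A_2)=\emptyset$. For a leaf, put $Z_A(S,S_1,S_2)=\{\pi z:z\in\Omega,\ \pi\in\mathrm{In}(A,S)\}$. In both cases the test set involves $O(R^6+R^2d)$ domains. A *random test at $A$* uses three independent random cuts.

**Theorem 4.3 (Rigidity).** *Let $H,H'$ be tables and $\tau\ge0$. Call $S$ good if $I_S$ is a skeleton of both $H^S$ and $H'^S$ at threshold $\tau$, and $|H-H'|\le\tau$ on its minor. Suppose that*

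1. *at least $7/8$ of all cuts are good, and*
2. *for every node $A$, with probability at least $15/16$ we have $|H-H'|\le\tau$ throughout a random test at $A$.*

*Then $\max_t\|H_t-H'_t\|\le(12R^2)^{4L}\tau$. In particular, $H=H'$ if $\tau=0$.*

The nodes of the tree need not be good cuts. The two cuts $S$ and $S\triangle A$ are each uniform, so they are usually good, and together they separate $A$ from its complement.

### 4.3 The Sequential Design

In this subsection, a visit to $t$ returns $\tilde F_t\in\mathbb B$, where $\tilde F$ is a fixed table with $\max_t\|\tilde F_t-F_t\|\le\eta$. Put $\zeta=2^{-13}(R+1)^{-3}$. We treat two cases together.

- In the *exact case*, $\gamma=\tau=\kappa=\theta_k=\eta=0$ and $V=R+1$.
- In the *noisy case*, we are given $\gamma\in(0,1]$ and set
$$\tau=\frac{\gamma}{2(12R^2)^{4L}},\quad\kappa=\zeta\tau,\quad\theta_k=\frac{\kappa}{(18R^3)^k},\quad\eta=\zeta\theta_L,\quad V=\Big\lceil(R+1)\log_2\frac{R+1}\eta\Big\rceil .$$

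All scores below are at most $V$. In the noisy case this holds because entries are bounded by one and thresholds lie in $[\eta,1]$. A table $H$ *errs* at $t$ if $\|H_t-\tilde F_t\|>\kappa$. It errs on a subset of $\Omega$ if it errs at a domain occurring in that subset.

**Lemma 4.4 (Base learner).** *There is a deterministic procedure that maintains a table $H$ and is updated by giving it a domain at which $H$ errs. Every sequence of updates has length at most $2MV$, and each update costs $O(R^3+Rd+RL)$ visits. The table depends only on $\tilde F$ and the domains given. In the noisy case its values lie in $\mathbb B$.*

Finding an error by random search costs about $1/\epsilon$ visits, so this learner alone would pay $MV/\epsilon$. We arrange for local tests to find all but $O(V)$ of the errors.

The design stores an *anchor* table $Q$, initially zero. Write $v_S(H)=v(H^S)$ at threshold $\tau$, and let $\mathcal M_H(S)\subseteq\Omega$ be the set of positions in the minor of the optimal cross of $H^S$. Tests are built from the optimal crosses $I_S$ of $Q^S$. Each node has a *holdout* of $m_1=\lceil C\log(MV)\rceil$ independent random tests, whose domains are visited when the holdout is drawn.

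**The audit.** Perform these steps, returning to step 1 after every update or promotion.

1. If $H$ errs at a recorded domain, update with that domain.
2. Inspect the holdouts in a fixed order. If $H$ errs on one, update with an offending domain and redraw that holdout only.
3. Draw $m_2=\lceil CV\log(MV)\rceil$ fresh cuts. Visit $\mathcal M_Q(S)\cup\mathcal M_H(S)$ for each of them. If $H$ errs there, update.
4. If more than $1/32$ of these cuts have $v_S(H)\ge v_S(Q)+\frac12$, and fewer than $256V$ promotions have occurred, *promote*: set $Q=H$ and redraw all holdouts.
5. *Release* $H$ and end the audit.

After an initial audit, the design processes a stream of domains. It predicts each domain $t$ with the released table and then visits it. If $\|H_t-\tilde F_t\|>\gamma$, it counts a *mistake*, records $t$, and runs the audit again.

**Theorem 4.5.** *Assume (1). For every stream, even one chosen in response to the released tables, the expected number of mistakes is at most $256V+1$. The number of visits outside the stream is always*
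$$O\big(MV(R^6+R^2d+R^2V)\log(MV)\big).$$
*In the exact case, the audits take $\mathrm{poly}(R,d,M)$ arithmetic operations and inner products.*

By rigidity, two tables released under the same anchor are essentially equal. Every mistake therefore forces a promotion. Each promotion raises the average score over all cuts by a constant, and that average cannot exceed $V$.

Taking the stream to consist of counterexamples gives the exact learner announced in Section 1.1.

### 4.4 Main Theorem

**Theorem 4.6.** *Let $R=pK\le\sqrt D/2$ and $0<\epsilon\le c$. If $\epsilon\ge R/\sqrt D$, then*
$$c\,\frac{RdM}\epsilon\ \le\ T_{\rm one}(\epsilon)\ \le\ C\,\frac{RdM}\epsilon\log M\log\frac1\epsilon .$$
*If $\epsilon\ge R/D$, then*
$$c\Big(\frac R\epsilon+RdM\Big)\ \le\ T_{\rm seq}(\epsilon)\ \le\ C\Big(\frac R\epsilon+(R^7+R^3d)M\log(RM)\Big).$$
*The upper bounds do not need the restriction on $R$ or the lower limits on $\epsilon$.*

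*For finite $n$, let $\Lambda=\log(1/\epsilon)+\log M\log(2R)$. A sequential design attains risk $\epsilon$ with*
$$T=O\big(R\Lambda/\epsilon+(R^7+R^3d)M\Lambda^3\big)$$
*visits, provided $n$ samples suffice to estimate a single $F_t$ to accuracy $\sqrt\epsilon\,(2R)^{-C\log M}$ with probability at least $1-\epsilon/(8T)$.*

For example, suppose the $F_t$ lie in a known class of $[-1,1]$-valued predictors with Rademacher complexity at most $\sqrt{\Gamma/n}$. The standard bound for least squares shows that
$$n=(2R)^{O(\log M)}\,\frac{\Gamma+\log(T/\epsilon)}{\epsilon^2}$$
is enough. The leading factor is polynomial if either $R$ or $M$ is fixed.

## 5 Conclusion

In the worst case, no factorial design, Latin hypercube or code improves on random sources by more than logarithmic factors. Sequential selection lowers the coefficient of $1/\epsilon$ from $pKdM$ to $pK$, and no design lowers it further. We have not determined the right power of $pK$ in the additive term. We also do not know whether the sequential rate is attainable with $n$ polynomial in all parameters simultaneously.

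## A Proofs in Section 4

### A.1 Lower Bounds

A *box* is a product subset of $[d]^M$. Its *density* is its size divided by $D$.

**Lemma A.1.** *For integers $0\le\ell<M$ and $1\le J\le d^{M-\ell}$, there are $J$ disjoint boxes of density at least $1/(4J)$, each unrestricted in the first $\ell$ modes.*

*Proof.* The case $J=1$ is trivial. Otherwise choose $i$ with $d^i<J\le d^{i+1}$, and put $b=\lceil J/d^i\rceil\le\min\{d,2J/d^i\}$. Fix the last $i$ modes, and restrict the preceding mode to one of $b$ disjoint intervals of length $\lfloor d/b\rfloor\ge d/(2b)$. This gives $bd^i\ge J$ boxes of density at least $1/(2bd^i)\ge1/(4J)$. ∎

**Lemma A.2.** *Take a box that is unrestricted in the first $\ell\ge1$ modes. On it, let $f(t)=\prod_{m\le\ell}\sigma_{m,t_m}$ with independent uniform signs $\sigma_{m,i}$. Given the values of $f$ at fewer than $\ell\lfloor d/2\rfloor$ points, $f(t)$ is still a uniform sign for at least half of the box.*

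*Proof.* Let $b_t\in\mathbb F_2^{\ell\times d}$ be the indicator of $\{(m,t_m):m\le\ell\}$. Let $U$ be the span of the $b_t$ over the observed points. If $b_t\notin U$, then $f(t)$ is conditionally uniform.

Choose a set $P$ of $\dim U$ coordinates such that restriction to $P$ is injective on $U$. Some mode $m\le\ell$ has at most $\lfloor d/2\rfloor-1$ levels in $P$. On a line in direction $m$, the points whose level is outside $P$ have distinct vectors $b_t$ with the same restriction to $P$. At most one of these vectors lies in $U$. So at most $\lfloor d/2\rfloor$ of the $d$ points on the line have $b_t\in U$. ∎

**Proof of Theorem 4.1.** Let $x$ be uniform on $\{\pm1\}^p$, $\phi^*(x)=x$ and $y=F_t(x)$. Assign disjoint boxes to the $R$ pairs $(j,k)\in[p]\times[K]$. On the box of $(j,k)$, set $w_t^*=f_{jk}(t)e_j$, where $f_{jk}$ is a rank-one sign tensor. Elsewhere set $w_t^*=0$. Each coordinate of $w^*$ has rank at most $K$.

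An exact visit lets the learner simulate any number of samples, so it suffices to treat exact visits. If $f_{jk}(t)$ is uniform given the learner's observations, the conditional expected loss at $t$ is at least $1$. We bound the risk averaged over a random instance. Put $\ell=\lfloor M/2\rfloor$ and $s=\ell\lfloor d/2\rfloor\ge dM/9$.

*Part 1.* Let $J=\max\{2R,\lceil4T/s\rceil\}$. The hypotheses give $J\le d^{M-\ell}$, so Lemma A.1 applies. At least half of the $J$ boxes receive at most $2T/J\le s/2$ visits in expectation. Use $R$ of these, with independent tensors $f_{jk}$ as in Lemma A.2. By Markov's inequality, each receives fewer than $s$ visits with probability at least $1/2$. The risk is therefore at least
$$R\cdot\frac12\cdot\frac12\cdot\frac1{4J}\ge c\min\{1,RdM/T\}.$$

*Part 2.* Apply Lemma A.1 with no unrestricted modes required and $J=\max\{R,2T\}$. Assign the pairs to boxes by a uniformly random injection, and let the $f_{jk}$ be independent constant signs. By granting extra visits, we may assume that exactly $T$ boxes are visited. Whatever the strategy, their contents are distributed as a sample without replacement. In expectation, $R(1-T/J)\ge R/2$ assigned boxes are never visited, and their signs remain uniform. The risk is at least $R/(8J)$.

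*Part 3.* Use $J=R$ boxes unrestricted in the first $\ell$ modes, with signs as in part 1. Since $T\le Rs/2$, at least half of them receive fewer than $s$ visits. Given the learner's randomness and transcript, the signs are uniform subject to the observed values, so Lemma A.2 still applies. The risk is at least $\frac R2\cdot\frac12\cdot\frac1{4R}=\frac1{16}$. ∎

**Proof of Proposition 4.2.** Form $q=\lfloor M/\ell\rfloor$ consecutive blocks of $\ell$ modes. Give block $b$ a uniform word $\omega_b\in[2]^\ell$ and a uniform sign $\sigma_b$, all independent. Let $f(t)$ be the product of $\sigma_b$ over the blocks on which $t$ equals $\omega_b$. Each block contributes a constant plus a rank-one tensor as its factor. A prefix cut splits at most one block, so its rank is at most $2$.

Let each visit reveal the matching blocks and their signs. Until block $b$ is matched, the visits do not depend on $\omega_b$. So it is ever matched with probability at most $T2^{-\ell}\le1/2$.

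Condition on all words and on the transcript, and suppose $k$ blocks were never matched. Then $f(t)$ is uniform whenever $t$ matches one of them. Since $k\le2^\ell$, this covers a fraction $1-(1-2^{-\ell})^k\ge k2^{-\ell}/2$ of the domains. Finally, $\mathbb Ek\ge q/2$ and $2^\ell\le4T$. ∎

### A.2 Properties of Crosses

The following are standard maximum-volume arguments, adapted to our score. For a cross $I$ and an entry $(i,j)$ of $X$, write $G=X[I]$. Let $a$ be row $i$ restricted to the columns of $I$, and let $b$ be column $j$ restricted to the rows of $I$.

**Lemma A.3.** *Fix a threshold $\theta\ge0$.*

1. *If $I$ is a skeleton of $X$, then $G$ is invertible and $|X_{ij}-aG^{-1}b|\le2\theta$. If $\theta>0$, all entries of $aG^{-1}$, $G^{-1}b$ and $\theta G^{-1}$ have absolute value at most $2$.*
2. *If $I$ is optimal for $X$ and $|Y-X|\le2\zeta\theta$ on its minor, then $v(Y,I)\ge v(X)-2^{-11}$. In particular, $Y[I]$ is nonsingular.*

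*Proof.* (1) A skeleton has finite score, so $G$ is invertible. Appending row $i$ and column $j$ multiplies the determinant by $X_{ij}-aG^{-1}b$. Replacing a row by row $i$ multiplies it by an entry of $aG^{-1}$, and similarly for columns. Deleting a row and a column multiplies it by an entry of $G^{-1}$, up to sign. None of these operations can raise the score by $1$, which gives all the claims.

(2) This is immediate for $\theta=0$. For $\theta>0$, comparison with deletions bounds the entries of $G^{-1}$ by $1/\theta$. Hence $E=G^{-1}(Y[I]-G)$ has operator norm at most $2\zeta(R+1)^2=2^{-12}/(R+1)$. It follows that
$$\frac{|\det Y[I]|}{|\det G|}\ge(1-\|E\|)^{R+1}\ge1-2^{-12},$$
and $\log_2(1-2^{-12})\ge-2^{-11}$. ∎

### A.3 Proof of Theorem 4.3

Put $C_0=12R^2$. Define $\Delta(z)=|H(z)-H'(z)|$ if $\tau>0$, and $\Delta(z)=\mathbf 1\{H(z)\ne H'(z)\}$ if $\tau=0$. A maximum over an empty set is $0$.

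**One good cut.** We claim that for good $S$ and every $z$,
$$\Delta(z)\le C_0\max\big\{\tau,\ \max_\pi\Delta(\pi z)\big\},\tag{2}$$
where $\pi$ ranges over the $S$-substitutions. Take $a,b,G$ from $H^S$ and $a',b',G'$ from $H'^S$ at the entry $z$. The entries of $a-a'$ and $b-b'$ are the values of $H-H'$ at the points $\pi z$. We have
$$aG^{-1}b-a'G'^{-1}b'=(a-a')G^{-1}b+a'G'^{-1}(b-b')+a'G'^{-1}(G'-G)G^{-1}b .$$
For $\tau>0$, Lemma A.3(1) gives
$$\Delta(z)\le4\tau+4R\max_\pi\Delta(\pi z)+4R^2\tau,$$
which implies (2). For $\tau=0$ we have $G=G'$, $H(z)=aG^{-1}b$ and $H'(z)=a'G^{-1}b'$. Thus $\Delta(z)=0$ whenever all $\Delta(\pi z)$ vanish, which is again (2).

**Induction on the tree.** Let
$$e(A,S)=\sup_z\max_{\pi\in\mathrm{In}(A,S)}\Delta(\pi z).$$
For a node $A$ of height $k$, let $\mathcal G_A$ be the set of cuts $S$ such that $S$ and $S\triangle A$ are good and $e(A,S)\le C_0^{4k}\tau$. We show that $\Pr(\mathcal G_A)\ge1/2$ for every $A$.

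Since $S\triangle A$ is uniform, the two goodness conditions fail with total probability at most $1/4$. At a leaf, the remaining condition fails with probability at most $1/16$ by hypothesis 2.

Let $A$ be internal. Call $S$ *supported* if there are $S_1\in\mathcal G_{A_1}$ and $S_2\in\mathcal G_{A_2}$ with $\Delta\le\tau$ on $Z_A(S,S_1,S_2)$. If $S$ is unsupported, then by induction the test fails with conditional probability at least $1/4$. By hypothesis 2, unsupported cuts have probability at most $1/4$.

Now let $S$ be supported, and let $z'=\pi z$ with $\pi\in\mathrm{In}(A,S)$. Applying (2) at $S_1$ and then at $S_1\triangle A_1$ gives
$$\Delta(z')\le C_0^2\max\Big\{\tau,\ e(A_1,S_1),\ \max_{\pi_1\in\mathrm{Out}(A_1,S_1)}\Delta(\pi_1z')\Big\}.$$
Applying it to each $\pi_1z'$ at $S_2$ and $S_2\triangle A_2$ gives
$$\Delta(z')\le C_0^4\max\Big\{\tau,\ e(A_1,S_1),\ e(A_2,S_2),\ \max_{Z_A(S,S_1,S_2)}\Delta\Big\}\le C_0^{4k}\tau .$$
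Hence $\Pr(\mathcal G_A)\ge1-\frac14-\frac14$.

At the root, $\mathcal G_{[N]}$ is nonempty and $e([N],S)=\sup_z\Delta(z)$. Taking the supremum over $u\in\mathbb B$ proves the theorem. ∎

### A.4 Proof of Lemma 4.4

**The table.** Each of the $2M$ non-root nodes $A$ holds a cross $J_A$ of $\tilde F^A$, initially empty. It always has size at most $R$ and an invertible minor $G_A$. At depth $k$, scores use threshold $\theta_k$. The root is given one column, the empty assignment.

Let $a_A(z)$ be the row vector of values $\tilde F(z_A,\chi)$, where $\chi$ ranges over the columns held at $A$. We define a prediction $\hat a_A(z)$ of this vector. At leaves, $\hat a_A=a_A$. For an internal node $A$ and one of its columns $\chi$, set
$$Y_\chi=\big(\tilde F(\rho_1,\rho_2,\chi)\big)_{\rho_1,\rho_2},\qquad\hat\beta_i=\hat a_{A_i}(z)G_{A_i}^{-1},\qquad\hat a_A(z)_\chi=\hat\beta_1Y_\chi\hat\beta_2^\top,$$
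where $\rho_i$ ranges over the rows of $J_{A_i}$.

The prediction at the root is linear in $u$, so it defines a table $H^0$. In the exact case $H=H^0$. In the noisy case $H_t$ is the projection of $H^0_t$ onto $\mathbb B$.

**An update.** Suppose $H$ errs at $t$. Then so does $H^0$, since $\tilde F_t\in\mathbb B$. Choose $z=(t,u)$ with $|H^0(z)-\tilde F(z)|>\kappa=\theta_0$.

Descend from the root to a node $A$, at some depth $k$, such that
$$\|\hat a_A(z)-a_A(z)\|_\infty>\theta_k,\qquad\|\hat a_{A_i}(z)-a_{A_i}(z)\|_\infty\le\theta:=\theta_{k+1}\quad(i=1,2).$$
Such a node exists because leaves have no error. Let $\chi$ be a column witnessing the first inequality.

Let $X_1$ be the submatrix of $\tilde F^{A_1}$ obtained from $J_{A_1}$ by adding the row $z_{A_1}$, the column $(z_{A_2},\chi)$ and all columns $(\rho_2,\chi)$. Define $X_2$ symmetrically. We claim that for some $i$, $J_{A_i}$ is not a skeleton of $X_i$.

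Suppose both are skeletons, and put $\beta_i=a_{A_i}(z)G_{A_i}^{-1}$. Applying Lemma A.3(1) in $X_1$ and then in $X_2$ gives
$$|\tilde F(z_A,\chi)-\beta_1Y_\chi\beta_2^\top|\le(2+4R)\theta .$$
In the exact case $\hat\beta_i=\beta_i$, and this contradicts the choice of $\chi$.

In the noisy case, the same lemma bounds the entries of $\beta_1$, $G_{A_1}^{-1}Y_\chi$ and $G_{A_2}^{-1}Y_\chi^\top$ by $2$. It bounds those of $\hat\beta_2$ by $2+R\theta\cdot(2/\theta)\le4R$. Therefore
$$\hat\beta_1Y_\chi\hat\beta_2^\top-\beta_1Y_\chi\beta_2^\top=(\hat a_{A_1}-a_{A_1})G_{A_1}^{-1}Y_\chi\hat\beta_2^\top+(\hat a_{A_2}-a_{A_2})G_{A_2}^{-1}Y_\chi^\top\beta_1^\top$$
has absolute value at most $(8R^3+4R^2)\theta$. The total error at $\chi$ is at most $18R^3\theta=\theta_k$, again a contradiction.

Replace a cross $J_{A_i}$ that is not a skeleton by an optimal cross of $X_i$. Its score rises by at least $1$. Since $\eta\le\zeta\theta$, Lemma A.3(2) shows that the corresponding minor of $F^{A_i}$ is nonsingular. By (1), the new cross has size at most $R$.

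**Cost.** Scores start at $0$ and never exceed $V$, so there are at most $2MV$ updates. The descent costs $O(RL)$ visits, and reading $X_1,X_2$ costs $O(R^2)$. Refreshing the matrices $Y_\chi$ at the changed node and its parent costs $O(R^3)$. Refreshing a leaf costs at most $Rd$. ∎

### A.5 Proof of Theorem 4.5

**Visits.** Each pass through the audit ends in an update, a promotion or a release. There are at most $2MV$ updates and $256V$ promotions. Since $\gamma\ge\kappa$, every mistake causes an update in step 1. So there are at most $2MV$ mistakes and $2MV+1$ releases. In total there are $O(MV)$ passes, and $O(MV)$ holdouts are drawn.

A holdout costs $O(m_1(R^6+R^2d))$ visits, and step 3 costs $O(m_2R^2)$. Together with Lemma 4.4, this gives the stated bound.

**A good event.** Put $\xi=2^{-12}/V$ and
$$g(H)=\Pr_S\big[v_S(H)\ge v_S(Q)+\tfrac12\big].$$
For $C$ large enough, the following hold throughout the run with probability at least $1-1/(2MV)$.

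- **(E1)** A table that passes the holdout of $A$ errs on a random test at $A$ with probability at most $1/32$.
- **(E2)** A table that passes step 3 errs on $\mathcal M_Q(S)\cup\mathcal M_H(S)$ with probability at most $\xi$ over $S$.
- **(E3)** The empirical fraction in step 4 is within $1/64$ of $g(H)$.

The cuts in step 3 are fresh. In a given pass, (E2) fails with probability at most $e^{-\xi m_2}$. By Hoeffding's inequality, (E3) fails with probability at most $2e^{-2m_2/64^2}$.

For (E1), give each holdout its own random seed. Consider the $k$-th holdout drawn, and fix all other randomness. In a modified run, declare this holdout passed every time without inspecting it. The $O(MV)$ tables presented to it in that run do not depend on its seed, and neither do its node and anchor.

The real run agrees with the modified run until this holdout first detects an error, at which point it is discarded. So every table that passes it in the real run belongs to that fixed list. The probability that it passes a table violating (E1) is at most $O(MV)(31/32)^{m_1}$. A union bound over passes and holdouts proves the claim. Assume (E1)–(E3) from now on.

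**Promotions are few.** The anchor errs on $\mathcal M_Q(S)$ with probability at most $\xi$. For the zero anchor this set is empty. For later anchors the bound follows from (E2) at the time of promotion.

If neither $Q$ nor $H$ errs on $\mathcal M_Q(S)$, they differ there by at most $2\kappa=2\zeta\tau$. Lemma A.3(2) then gives
$$v(H^S,I_S)\ge v_S(Q)-2^{-11}.\tag{3}$$
Let $\Psi(H)=\mathbb E_S\,v_S(H)\in[0,V]$. If the empirical fraction in step 4 exceeds $1/32$, then $g(H)\ge1/64$. Inequality (3) holds outside a set of cuts of probability $2\xi$, so
$$\Psi(H)-\Psi(Q)\ge\tfrac12g(H)-2^{-11}-2\xi V\ge2^{-7}-2^{-10}>2^{-8}.$$
Hence the limit of $256V$ promotions is never reached. By (E3), every released table has $g(H)\le3/64$.

**Every mistake forces a promotion.** Let $H$ make a mistake at $t$, and let $H'$ be the next released table. Suppose no promotion occurs between the two releases.

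Consider a cut $S$ such that none of $Q,H,H'$ errs on $\mathcal M_Q(S)$, and both $v_S(H)$ and $v_S(H')$ are below $v_S(Q)+\frac12$. Such cuts have probability at least $1-3\xi-6/64\ge7/8$. Each of them is good in the sense of Theorem 4.3:

- On the minor, $|Q-F|\le\kappa+\eta\le2\zeta\tau$. By Lemma A.3(2) and (1), $I_S$ has size at most $R$.
- By (3), $v(H^S,I_S)>v_S(H)-1$, and likewise for $H'$.
- On the minor, $|H-H'|\le2\kappa\le\tau$.

By (E1), at every node both tables pass a random test with probability at least $15/16$. They then differ on it by at most $2\kappa\le\tau$. Theorem 4.3 gives
$$\|H_t-H'_t\|\le(12R^2)^{4L}\tau=\gamma/2 .$$
But $H'$ passed step 1, so $\|H_t-H'_t\|>\gamma-\kappa\ge\gamma/2$. This is a contradiction.

There are thus at most $256V$ mistakes on the good event, and at most $2MV$ in any case. The expectation is at most $256V+1$.

**Running time in the exact case.** The only step that is not explicit linear algebra is finding an optimal cross of $H^S$. The table $H$ is a tree tensor network with bond dimension at most $R$. Its last mode may be restricted to an orthonormal basis of the span of the at most $R$ predictors stored at leaf $\{N\}$.

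Grow the cross by appending a nonzero entry of the residual $H(z)-aG^{-1}b$, until the residual vanishes or the size is $R+1$. The residual is $H$ minus a linear combination of at most $R^2$ products of two restrictions of $H$. It is therefore a network on the same tree with bond dimension at most $R+R^4$. Its sum of squares over any product set can be computed by contraction, so a nonzero entry is found by fixing one mode at a time. ∎

### A.6 Proof of Theorem 4.6

The lower bounds follow from Theorem 4.1.

**Sequential design.** Apply Theorem 4.5 to a stream of $T_0=\lceil16(256V+1)/\epsilon\rceil$ independent uniform domains. Choose a uniformly random position in the stream, and output the table used there, with its values projected onto $\mathbb B$.

Each stream domain is independent of the table that predicts it. The loss is at most $4$ at a mistake, and at most $(\gamma+\eta)^2\le4\gamma^2$ otherwise. The risk is therefore at most
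$$\frac{4(256V+1)}{T_0}+4\gamma^2\le\frac\epsilon4+4\gamma^2 .$$
In the exact case $\gamma=0$ and $V=R+1$, which gives the bound on $T_{\rm seq}$.

**Finite $n$.** Take $\gamma=\sqrt\epsilon/4$. Then $\eta\ge\sqrt\epsilon\,(2R)^{-C\log M}$ and $V=O(R\Lambda)$, so Theorem 4.5 gives the stated $T$.

Imagine that the sample of every domain is drawn in advance, and project each single-domain estimate onto $\mathbb B$. Form $\tilde F$ by replacing every estimate whose error exceeds $\eta$ by $F_t$. The run on $\tilde F$ makes at most $T$ visits and has risk at most $\epsilon/2$.

The actual run coincides with it until an inaccurate domain is visited. Each newly visited domain has a fresh sample, so this happens with probability at most $T\cdot\epsilon/(8T)$. Let the actual run output zero if it breaks down or would exceed $T$ visits. Its risk is at most $\epsilon/2+4\cdot\epsilon/8=\epsilon$.

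**Random design.** Visit independent uniform domains. Choose any table that agrees with the visits and has the form $\sum_{k\le R}h_k\prod_mu_{km}(t_m)$ with $h_k\in L_2(P_x)$. Output its projection onto $\mathbb B$.

The difference between the chosen table and $F$ takes finitely many values. Apply a linear functional that vanishes on none of the nonzero ones. This shows that the disagreement set is the support of a real tensor of rank at most $2R$.

The entries of such a tensor are polynomials of degree $M$ in $q=2RdM$ variables. We use Warren's bound, in the form stated in Corollary A.1 of Feng, Han and Du: $r>q>2$ such polynomials take at most $(8eMr/q)^q$ sign patterns in $\{-1,0,1\}^r$. The supports therefore have VC dimension $\nu=O(RdM\log M)$.

By the $\epsilon$-net theorem (Blumer et al., 1989), $O(\nu\epsilon^{-1}\log(1/\epsilon))$ random domains meet every such support of density at least $\epsilon/8$, with probability at least $1-\epsilon/8$. The disagreement set contains no visited domain and the loss is at most $4$, so the risk is at most $\epsilon$. ∎
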